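\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lem}{Lemma}[section]
\newtheorem{assumpt}{Assumption}[section]
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\toP}{\xrightarrow{\mathbb P}}
\DeclareMathOperator{\vech}{vech}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cov}{Cov}

\title{A Short Proof of Joint Asymptotic Normality of the MDPDE\\ for Multidimensional Diffusion Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of \citet{Barick} on the minimum density power divergence estimator (MDPDE) for an ergodic multidimensional diffusion sampled with step $h_n$: the drift and diffusion estimators are jointly asymptotically normal, with rates $\sqrt{nh_n}$ and $\sqrt n$ and an explicit block-diagonal covariance matrix. We expand the loss in the residual and the covariance matrix, instead of in the model parameter. This gives one exact identity, valid on the whole parameter space, from which consistency and the joint limit each follow in a few lines. The assumptions and the limit law are those of the original theorem. For consistency, the condition that $nh_n^q\to0$ for some $q>1$ is no longer needed.
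\end{abstract}

\section{Introduction}

Diffusion processes are commonly fitted to discrete observations by maximizing a Gaussian quasi-likelihood. That criterion is quadratic in the increments, so a few aberrant observations can move the estimates a long way. The density power divergence of \citet{Basu} replaces the quadratic loss by a bounded one, at a cost in efficiency that is controlled by a tuning parameter.

\citet{Barick} studied the resulting minimum density power divergence estimator (MDPDE) for a $d$-dimensional ergodic diffusion with drift parameter $\beta$ and constant diffusion matrix $\Sigma$. The main result, Theorem~5 of that paper, is the joint asymptotic normality of the two estimators. Their rates differ, and the proof treats them in turn. It first finds the limit of the contrast at two different scales, to obtain consistency for $\Sigma$ and then for $\beta$. It then linearizes the estimating equation and expands each of the three blocks of the Hessian. Ten lemmas and a supplement of derivative formulas support these steps.

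The present paper replaces these steps with one expansion. Each term of the contrast is a fixed smooth function of the scaled residual and of $\Sigma$. Taylor's formula in these two variables, with integral remainder, puts the contrast $L_n$ in the form
\begin{equation}\label{eq:intro}
L_n(\theta)-L_n(\theta_0)=u^\top S_n(\beta)+\tfrac12\,u^\top\Gamma_n(\theta)\,u,
\qquad
u=\begin{pmatrix}\sqrt{nh_n}\,(\beta-\beta_0)\\ \sqrt n\,\vech(\Sigma-\Sigma_0)\end{pmatrix},
\end{equation}
for \emph{every} parameter value $\theta$. Both rates are contained in $u$. Up to discretization errors, $S_n$ is a normalized martingale and $\Gamma_n$ is an ordinary ergodic average. The limiting quadratic term is positive even far from $\theta_0$, which gives consistency of both estimators at once. Completing the square in the same identity gives the joint limit. The contrast is never differentiated with respect to $\beta$. Beyond calculus and Gaussian moments, we use only the martingale central limit theorem and the inequalities of Burkholder and Morrey.

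Section~\ref{sec:lit} discusses earlier work and the origin of the tools. Section~\ref{sec:main} defines the estimator and states the results, and Section~\ref{sec:concl} concludes. The Appendix proves the theorems and three lemmas. A short Supplementary section evaluates the constants.

\section{Literature Survey}\label{sec:lit}

The MDPDE for independent observations, with its sandwich covariance formula, is due to \citet{Basu}. For scalar ergodic diffusions, consistency and asymptotic normality were proved by \citet{LeeSong}; see also \citet{Song}. The multivariate proof of \citet{Barick} extends the lemmas of \citet{LeeSong} and follows the two-stage consistency argument of \citet{Kessler}. These are the works closest to ours, and we know of no other proof of the multivariate theorem.

Several recent papers treat neighbouring problems. \citet{NS} prove the analogous scalar theorem for the $\gamma$-divergence. \citet{EM} estimate multivariate volatility on a fixed time interval in the presence of jumps and spikes, with the drift as a nuisance. \citet{Nguyen} treats the exact maximum likelihood estimator for multivariate ergodic diffusions. General frameworks for estimators with several rates are given by \citet{Radchenko} and \citet{Yoshida}. We do not use any of these results.

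Our individual tools are familiar. Expanding in the regression function rather than in its parameter is natural in nonlinear least squares, where the loss is exactly quadratic \citep{Jennrich}. Lemma~\ref{lem:lln} is a version of the usual law of large numbers for sampled diffusions \citep[Lemma~8]{Kessler}. Combining Burkholder's inequality with a Sobolev embedding, as in Lemma~\ref{lem:mart}, is standard in quasi-likelihood analysis \citep{Yoshida,Masuda}. The final comparison of two parameter values comes from the proof of Theorem~5.23 in \citet{vdV}. Our contribution is the global identity \eqref{eq:intro} together with the lower bound on its quadratic term, which allow one set of estimates to serve for the whole proof.

\section{MDPDE for a Multidimensional Diffusion}\label{sec:main}

\subsection{The Density Power Divergence}

Fix $\alpha>0$. For probability densities $g$ and $f$, \citet{Basu} define
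\[
d_\alpha(g,f)=\int\Big\{f^{1+\alpha}-\Big(1+\frac1\alpha\Big)gf^\alpha+\frac1\alpha\, g^{1+\alpha}\Big\}.
\]
By Young's inequality the integrand is nonnegative and vanishes only where $f=g$. Hence $d_\alpha(g,f)>0$ unless $f=g$ almost everywhere. The MDPDE minimizes, over a family of densities $f$, the empirical version of the first two terms.

\subsection{Estimation and Main Results}

Let $W$ be a $d$-dimensional standard Brownian motion with respect to a filtration $(\mathcal F_t)$, and let the adapted process $X$ solve
\begin{equation}\label{eq:sde}
dX_t=a(X_t,\beta_0)\,dt+\Sigma_0^{1/2}\,dW_t .
\end{equation}
We observe $X$ at the times $t_i=ih_n$, $0\le i\le n$, and assume throughout that
\[
h_n\to0,\qquad nh_n\to\infty .
\]
Write $\sigma=\vech(\Sigma)\in\R^{d^*}$, where $d^*=d(d+1)/2$. The parameter $\theta=(\beta,\sigma)$ ranges over a compact convex set $\Theta\subset\R^{p+d^*}$ on which $\Sigma$ is positive definite, and $\theta_0=(\beta_0,\sigma_0)$ is an interior point. The projections of $\Theta$ are denoted by $\Theta_\beta$ and $\Theta_\sigma$.

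Put $R_i(\beta)=X_{t_i}-X_{t_{i-1}}-h_n\,a(X_{t_{i-1}},\beta)$. The MDPDE $\hat\theta_n=(\hat\beta_n,\hat\sigma_n)$ is any measurable minimizer over $\Theta$ of $\sum_{i=1}^nV_{n,i}^\alpha(\theta)$, where
\[
V_{n,i}^\alpha(\theta)=(\det\Sigma)^{-\alpha/2}\Big\{(1+\alpha)^{-d/2}-\Big(1+\frac1\alpha\Big)\exp\Big(-\frac{\alpha}{2h_n}R_i(\beta)^\top\Sigma^{-1}R_i(\beta)\Big)\Big\}.
\]
We write $|\cdot|$ for the Euclidean norm of a vector or matrix. Let $\mathscr P$ be the class of functions with $|f(x,\beta)|\le C(1+|x|)^C$ for some $C$ that does not depend on $\beta\in\Theta_\beta$. The following conditions are those of \citet{Barick}.

\begin{assumpt}\label{ass:main}\leavevmode
\begin{itemize}
\item[(A1)] The map $x\mapsto a(x,\beta_0)$ is Lipschitz on $\R^d$.
\item[(A2)] $X$ is ergodic, and its invariant law $\mu_0$ has moments of all orders. Ergodicity is used in the usual form: $T^{-1}\int_0^Tf(X_t)\,dt\toP\int f\,d\mu_0$ as $T\to\infty$, for continuous $f$ of polynomial growth.
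\item[(A3)] $\sup_{t\ge0}\E|X_t|^k<\infty$ for every $k\ge 0$.
\item[(A4)] $a$ is $C^1$ in $x$, and $a,\partial_xa\in\mathscr P$.
\item[(A5)] $a$ and $\partial_xa$ are $C^3$ in $\beta$, and their $\beta$-derivatives of order at most three lie in $\mathscr P$.
\item[(A6)] The equality $a(\cdot,\beta)=a(\cdot,\beta_0)$ holds $\mu_0$-almost everywhere only for $\beta=\beta_0$.
\item[(A7)] $\mathcal B=\int\partial_\beta a(x,\beta_0)^\top\Sigma_0^{-1}\,\partial_\beta a(x,\beta_0)\,\mu_0(dx)$ is positive definite.
\end{itemize}
\end{assumpt}

\begin{remark}
The conditions on $\Theta$ are not in the list of assumptions in \citet{Barick}, but the proofs there use them: compactness for consistency, convexity for the mean value theorem, and an interior $\theta_0$ for the estimating equation. Convexity can be dropped if (A4) and (A5) hold on a neighbourhood of $\Theta_\beta$. A smooth cut-off in $\beta$ then extends $a$ to all of $\R^p$, and Section~\ref{sec:identity}, which does not use (A6), applies on the convex hull of $\Theta$.
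\end{remark}

\begin{theorem}[Consistency]\label{thm:cons}
Under (A1)--(A6), $\hat\theta_n\toP\theta_0$.
\end{theorem}

This is Theorem~1 of \citet{Barick} without the hypothesis that $nh_n^q\to0$ for some $q>1$. For instance, $h_n=1/\log n$ is allowed. For the limit law we keep the original sampling condition.

\begin{assumpt}\label{ass:h}
$nh_n^2\to0$.
\end{assumpt}

For $1\le j\le d^*$ let $A_j=\Sigma_0^{-1}\,\partial\Sigma/\partial\sigma_j$. The matrix $\partial\Sigma/\partial\sigma_j$ has ones in the one or two positions occupied by $\sigma_j$, and zeros elsewhere. Define a constant $c_\alpha$ and symmetric $d^*\times d^*$ matrices $\mathscr L$ and $\Xi$ by
\begin{align*}
c_\alpha&=\frac{(1+\alpha)^{d+2}}{(1+2\alpha)^{d/2+1}},\qquad\qquad
\mathscr L_{jk}=\frac{\alpha^2\tr A_j\tr A_k+2\tr(A_jA_k)}{4(1+\alpha)},\\
\Xi_{jk}&=\frac{(1+\alpha)^{d+2}}{(1+2\alpha)^{d/2+2}}\Big\{\alpha^2\tr A_j\tr A_k+\frac12\tr(A_jA_k)\Big\}-\frac{\alpha^2}{4}\tr A_j\tr A_k .
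\end{align*}
The main result is Theorem~5 of \citet{Barick}.

\begin{theorem}[Joint asymptotic normality]\label{thm:clt}
Under (A1)--(A7) and Assumption~\ref{ass:h},
\[
\begin{pmatrix}\sqrt{nh_n}\,(\hat\beta_n-\beta_0)\\ \sqrt n\,(\hat\sigma_n-\sigma_0)\end{pmatrix}
\Rightarrow
\mathcal N\left(0,\begin{pmatrix}c_\alpha\mathcal B^{-1}&0\\0&\mathscr L^{-1}\,\Xi\,\mathscr L^{-1}\end{pmatrix}\right).
\]
\end{theorem}

The remaining results of that paper, Theorems~2--4 and Corollary~1, are collected in the next statement.

\begin{corollary}\label{cor}
Under the assumptions of Theorem~\ref{thm:clt} the following hold.
\begin{itemize}
\item[(i)] The two normalized estimators are asymptotically independent.
\item[(ii)] Each has the same limit law when the other parameter is known and held at its true value.
\item[(iii)] If $\hat{\mathcal B}$ is obtained from $\mathcal B$ by substituting consistent estimators of $\beta_0$ and $\Sigma_0$, then
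\[
c_\alpha^{-1}\,nh_n\,(\hat\beta_n-\beta_0)^\top\hat{\mathcal B}\,(\hat\beta_n-\beta_0)\Rightarrow\chi^2_p .
\]
\end{itemize}
\end{corollary}

\section{Conclusion}\label{sec:concl}

Three properties of the loss drive the proof. Its derivatives are bounded, so a Lipschitz estimate removes the discretization error. It is even in the residual, so the drift and diffusion blocks separate. Its Gaussian mean has positive curvature in the location at every $\Sigma$, and a unique nondegenerate minimum in $\Sigma$, so one expansion controls the whole parameter space. As in \citet{Barick}, the results concern data generated by the model \eqref{eq:sde}, and we make no claim about contaminated data.

\appendix
\section{Appendix}

We write $h=h_n$ and assume $h\le1$. The positive constants $c$ and $C$ may change from line to line, but do not depend on $n$, $i$ or $\theta$. The norm of $L^q(\mathbb P)$ is $\|\cdot\|_q$, and sums run over $1\le i\le n$.

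\subsection{Proof of Theorems}

\subsubsection{The Quadratic Identity}\label{sec:identity}

We assume (A1)--(A5) here. Step~1 fixes the notation, Step~2 proves \eqref{eq:intro}, and Step~3 estimates its coefficients. The three lemmas used in Step~3 are proved in Section~\ref{sec:lemmas} and depend only on Step~1.

\paragraph{Step 1 (The loss and the residuals).}
Let $\phi_\Sigma$ be the density of $\mathcal N(0,\Sigma)$, let $\phi_0=\phi_{\Sigma_0}$, and let $\xi$ have density $\phi_0$. Set
\[
\rho(y,\sigma)=\kappa\Big\{\int\phi_\Sigma^{1+\alpha}-\Big(1+\frac1\alpha\Big)\phi_\Sigma(y)^\alpha\Big\},
\qquad \kappa=\Big(\int\phi_0^{1+\alpha}\Big)^{-1}.
\]
For $\gamma\ge0$ we have
\begin{equation}\label{eq:power}
\int\phi_\Sigma^{1+\gamma}=\det(2\pi\Sigma)^{-\gamma/2}(1+\gamma)^{-d/2}.
\end{equation}
Thus $\rho(R_i(\beta)/\sqrt h,\sigma)=\kappa(2\pi)^{-d\alpha/2}V_{n,i}^\alpha(\theta)$, and $\hat\theta_n$ minimizes
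\[
L_n(\theta)=\sum_i\rho\big(R_i(\beta)/\sqrt h,\ \sigma\big).
\]
Let $\nabla$ denote the gradient in $(y,\sigma)$. Every derivative of $\rho$ is a continuous function of $\sigma$ plus $e^{-\alpha y^\top\Sigma^{-1}y/2}$ times a polynomial in $y$ with coefficients continuous in $\sigma$. Hence $\nabla\rho$ and $\nabla^2\rho$ are bounded and Lipschitz on $\R^d\times\Theta_\sigma$.

Put $D(x,\beta)=a(x,\beta_0)-a(x,\beta)$ and $D_i(\beta)=D(X_{t_{i-1}},\beta)$. By \eqref{eq:sde},
\[
R_i(\beta)/\sqrt h=\xi_i+\delta_i+\sqrt h\,D_i(\beta),
\]
where
\[
\xi_i=\frac{\Sigma_0^{1/2}(W_{t_i}-W_{t_{i-1}})}{\sqrt h},\qquad
\delta_i=\frac1{\sqrt h}\int_{t_{i-1}}^{t_i}\{a(X_t,\beta_0)-a(X_{t_{i-1}},\beta_0)\}\,dt .
\]
The vector $\xi_i$ has the law of $\xi$ and is independent of $\mathcal F_{t_{i-1}}$. By (A1) and (A3), $\sup_t\|a(X_t,\beta_0)\|_2<\infty$. So \eqref{eq:sde} gives the first of the following bounds, and (A1) then gives the second:
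\begin{equation}\label{eq:incr}
\|X_t-X_{t_{i-1}}\|_2\le C\sqrt h\quad(t_{i-1}\le t\le t_i),\qquad\qquad\|\delta_i\|_2\le Ch .
\end{equation}

Finally, define the $(d+d^*)\times(p+d^*)$ matrices
\[
J(x,\beta)=\diag\Big(-\int_0^1\partial_\beta a\big(x,\beta_0+t(\beta-\beta_0)\big)\,dt,\ \ I_{d^*}\Big),
\qquad J_i(\beta)=J(X_{t_{i-1}},\beta).
\]
By (A4) and (A5), $J$ is $C^1$ in $\beta$, and
\begin{equation}\label{eq:J}
D,\ J,\ \partial_\beta J\in\mathscr P,\qquad
|J(x,\beta)-J(x',\beta)|\le C(1+|x|+|x'|)^C|x-x'| .
\end{equation}
We also write $\sigma^t=\sigma_0+t(\sigma-\sigma_0)$ for $0\le t\le1$.

\paragraph{Step 2 (The identity).}
Let $u=u_n(\theta)=\big(\sqrt{nh}\,(\beta-\beta_0),\ \sqrt n\,(\sigma-\sigma_0)\big)$. By the fundamental theorem of calculus,
\begin{equation}\label{eq:Ju}
n^{-1/2}J(x,\beta)\,u=\big(\sqrt h\,D(x,\beta),\ \sigma-\sigma_0\big).
\end{equation}
So passing from $\theta_0$ to $\theta$ moves the argument of the $i$th term of $L_n$ from $(\xi_i+\delta_i,\sigma_0)$ by exactly $n^{-1/2}J_i(\beta)u$. Taylor's formula for $\rho$ along this segment gives, for every $\theta\in\Theta$,
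\begin{equation}\label{eq:id}
L_n(\theta)-L_n(\theta_0)=u^\top S_n(\beta)+\tfrac12\,u^\top\Gamma_n(\theta)\,u,
\end{equation}
with
\begin{align*}
S_n(\beta)&=\frac1{\sqrt n}\sum_iJ_i(\beta)^\top\,\nabla\rho(\xi_i+\delta_i,\sigma_0),\\
\Gamma_n(\theta)&=\frac1n\sum_iJ_i(\beta)^\top\Big\{2\int_0^1(1-t)\,\nabla^2\rho\big(\xi_i+\delta_i+t\sqrt h\,D_i(\beta),\ \sigma^t\big)\,dt\Big\}J_i(\beta).
\end{align*}

\paragraph{Step 3 (The coefficients).}
In both sums, replace the first argument of $\nabla\rho$ or $\nabla^2\rho$ by $\xi_i$. These functions are Lipschitz, so by \eqref{eq:J} the changes in $S_n$ and $\Gamma_n$ are bounded, for all $\theta$ at once, by
\[
\frac C{\sqrt n}\sum_i(1+|X_{t_{i-1}}|)^C|\delta_i|
\qquad\text{and}\qquad
\frac Cn\sum_i(1+|X_{t_{i-1}}|)^C\big(|\delta_i|+\sqrt h\big).
\]
By \eqref{eq:incr}, (A3) and the Cauchy--Schwarz inequality, these bounds have expectations $O(\sqrt n\,h)$ and $O(\sqrt h)$.

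The first sum has now become the martingale $N_n(\beta)$ of Lemma~\ref{lem:mart}. Writing $N_n=N_n(\beta_0)$, we obtain from that lemma
\begin{equation}\label{eq:S}
|S_n(\beta)-N_n|\le O_P(1)\big(|\beta-\beta_0|^{1/2}+\sqrt n\,h\big),
\qquad
N_n\Rightarrow\mathcal N\big(0,\diag(c_\alpha\mathcal B,\Xi)\big),
\end{equation}
where the $O_P(1)$ factor does not depend on $\beta$. The second sum has become the average in Lemma~\ref{lem:lln}, with $G(y,\sigma)=2\int_0^1(1-t)\nabla^2\rho(y,\sigma^t)\,dt$. Writing $H(\sigma)=\E G(\xi,\sigma)$, we obtain
\begin{equation}\label{eq:G}
\sup_{\theta\in\Theta}|\Gamma_n(\theta)-\Gamma(\theta)|\toP0,
\qquad
\Gamma(\theta)=\int J(x,\beta)^\top H(\sigma)J(x,\beta)\,\mu_0(dx),
\end{equation}
and $\Gamma$ is continuous. Lemma~\ref{lem:gauss}(a) gives $\Gamma_0:=\Gamma(\theta_0)=\diag(\mathcal B,\mathscr L)$. Applying Lemma~\ref{lem:gauss}(b) to the vector \eqref{eq:Ju} and integrating over $x$ gives, for every $\theta\in\Theta$ and $u=u_n(\theta)$,
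\begin{equation}\label{eq:low}
u^\top\Gamma(\theta)\,u\ge c\,\big\{nh\,F(\beta)+n|\sigma-\sigma_0|^2\big\},
\qquad F(\beta)=\int|D(x,\beta)|^2\,\mu_0(dx).
\end{equation}

\subsubsection{Proof of Theorem~\ref{thm:cons} (Consistency)}

\begin{proof}
Let $\hat u=u_n(\hat\theta_n)$ and $r_n=|\hat\sigma_n-\sigma_0|^2/h$. Since $\Theta$ is bounded, $|\hat u|^2\le Cnh(1+r_n)$. Since $nh\to\infty$ and $h\to0$, \eqref{eq:S} gives $\sup_\beta|S_n|=O_P(1+\sqrt n\,h)=o_P(\sqrt{nh})$. The left side of \eqref{eq:id} is nonpositive at $\hat\theta_n$. Hence, by \eqref{eq:low} and \eqref{eq:G},
\[
c\,nh\{F(\hat\beta_n)+r_n\}
\le\hat u^\top\Gamma(\hat\theta_n)\hat u
\le2|\hat u|\sup_\beta|S_n|+|\hat u|^2\sup_\theta|\Gamma_n-\Gamma|
\le o_P(1)\,nh\,(1+r_n).
\]
Divide by $nh$ and absorb the term $o_P(1)r_n$ into the left side. This yields $F(\hat\beta_n)+r_n\toP0$, and in particular $\hat\sigma_n\toP\sigma_0$. The function $F$ is continuous on the compact set $\Theta_\beta$, and by (A6) it vanishes only at $\beta_0$. Hence $\hat\beta_n\toP\beta_0$.
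\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:clt} (Joint Normality)}

\begin{proof}
The matrix $\Gamma_0$ is positive definite by (A7) and Lemma~\ref{lem:gauss}(a). Put $u^*=-\Gamma_0^{-1}N_n$, which is $O_P(1)$.

Let $\theta_n=(\beta_n,\sigma_n)$ be any random sequence in $\Theta$ with $\theta_n\toP\theta_0$, and let $u=u_n(\theta_n)$. Since $\sqrt n\,h\to0$, \eqref{eq:S} and \eqref{eq:G} give $S_n(\beta_n)=N_n+o_P(1)$ and $\Gamma_n(\theta_n)=\Gamma_0+o_P(1)$. Completing the square in \eqref{eq:id}, and using $|u|\le|u-u^*|+O_P(1)$ in the remainder, we find
\begin{equation}\label{eq:square}
L_n(\theta_n)-L_n(\theta_0)=\tfrac12(u-u^*)^\top\Gamma_0(u-u^*)-\tfrac12(u^*)^\top\Gamma_0u^*+o_P(1)\big(1+|u-u^*|^2\big).
\end{equation}
By Theorem~\ref{thm:cons}, this applies to $\hat\theta_n$. It also applies to the point $\theta_n^*$ defined by $u_n(\theta_n^*)=u^*$. Indeed, $\theta_n^*$ converges in probability to the interior point $\theta_0$, so it lies in $\Theta$ with probability tending to one. On that event $L_n(\hat\theta_n)\le L_n(\theta_n^*)$, and subtracting the two instances of \eqref{eq:square} gives
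\[
c\,|\hat u-u^*|^2\le o_P(1)\big(1+|\hat u-u^*|^2\big).
\]
Therefore $\hat u=-\Gamma_0^{-1}N_n+o_P(1)$. By \eqref{eq:S}, the limit of $\hat u$ is centered normal with covariance matrix
\[
\Gamma_0^{-1}\diag(c_\alpha\mathcal B,\Xi)\,\Gamma_0^{-1}=\diag\big(c_\alpha\mathcal B^{-1},\ \mathscr L^{-1}\Xi\mathscr L^{-1}\big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Part (i) holds because the Gaussian limit has block-diagonal covariance. For (ii), the proof of Theorem~\ref{thm:cons} used only that $L_n(\hat\theta_n)\le L_n(\theta_0)$, which remains true when one parameter is held at its true value. The corresponding block of $u$ is then zero, and the proof of Theorem~\ref{thm:clt} applies with that block deleted from $u$, $N_n$ and $\Gamma_0$. For (iii), the integral in (A7) is continuous in $(\beta_0,\Sigma_0)$ by dominated convergence, so $\hat{\mathcal B}\toP\mathcal B$ and Slutsky's lemma applies.
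\end{proof}

\subsection{Three Lemmas with Proofs}\label{sec:lemmas}

The first lemma concerns only the Gaussian law. Let $M(m,\sigma)=\E\rho(\xi+m,\sigma)$ for $m\in\R^d$. The derivatives of $\rho$ are bounded, so they pass through the expectation. In particular, the matrix $H$ in \eqref{eq:G} is
\[
H(\sigma)=2\int_0^1(1-t)\,\nabla^2M(0,\sigma^t)\,dt .
\]

\begin{lem}[The mean loss]\label{lem:gauss}\leavevmode
\begin{itemize}
\item[(a)] The vector $\nabla\rho(\xi,\sigma_0)$ has mean $\nabla M(0,\sigma_0)=0$ and covariance matrix $\diag(c_\alpha\Sigma_0^{-1},\Xi)$. The matrix $H(\sigma_0)=\nabla^2M(0,\sigma_0)$ equals $\diag(\Sigma_0^{-1},\mathscr L)$ and is positive definite.
\item[(b)] There is $c>0$ such that $v^\top H(\sigma)v\ge c|v|^2$ whenever $\sigma\in\Theta_\sigma$ and $v=(m,\sigma-\sigma_0)$ with $m\in\R^d$.
\end{itemize}
\end{lem}

\begin{proof}
Part (a) is the moment calculation in Section~\ref{sec:supp}. For (b), note that $\phi_\Sigma^\alpha$ is a positive multiple of $\phi_{\Sigma/\alpha}$. Convolution with $\phi_0$ therefore gives
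\[
M(m,\sigma)=k_1(\sigma)-k_2(\sigma)\,\phi_{\Sigma_0+\Sigma/\alpha}(m),
\]
with $k_1,k_2$ smooth and $k_2>0$. This function is even in $m$, so $\nabla^2M(0,\sigma)$ is block diagonal for every $\sigma$. Its $m$-block is a positive multiple of $(\Sigma_0+\Sigma/\alpha)^{-1}$, hence at least $cI_d$ on the compact set $\Theta_\sigma$. Both properties pass to the average $H(\sigma)$. The contribution of the $\sigma$-block is identified by Taylor's formula for $M(0,\cdot)$, whose gradient vanishes at $\sigma_0$. Thus
\[
v^\top H(\sigma)v\ge c|m|^2+2\{M(0,\sigma)-M(0,\sigma_0)\}.
\]
The difference in braces is at least $c|\sigma-\sigma_0|^2$ near $\sigma_0$, because its Hessian at $\sigma_0$ is the positive definite matrix $\mathscr L$. It also equals $\kappa\,d_\alpha(\phi_0,\phi_\Sigma)$, which is continuous and positive for $\sigma\ne\sigma_0$. By compactness the bound holds on all of $\Theta_\sigma$, with a smaller $c$.
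\end{proof}

\begin{lem}[Ergodic averages]\label{lem:lln}
Assume (A1)--(A5). Let $G$ be a bounded Lipschitz function on $\R^d\times\Theta_\sigma$ whose values are square matrices of order $d+d^*$. Then, uniformly in $\theta\in\Theta$,
\[
\frac1n\sum_iJ_i(\beta)^\top G(\xi_i,\sigma)J_i(\beta)\toP\int J(x,\beta)^\top\,\E G(\xi,\sigma)\,J(x,\beta)\,\mu_0(dx),
\]
and the limit is Lipschitz in $\theta$.
\end{lem}

\begin{proof}
Fix $\theta$ and let $f(x)$ be the integrand on the right. Subtracting $f(X_{t_{i-1}})$ from the $i$th summand leaves martingale differences that are bounded in $L^2$, so their average is $O_P(n^{-1/2})$. By \eqref{eq:incr}, \eqref{eq:J}, (A3) and the Cauchy--Schwarz inequality, $\E|f(X_t)-f(X_{t_{i-1}})|\le C\sqrt h$ for $t_{i-1}\le t\le t_i$. Hence, by (A2),
\[
\frac1n\sum_if(X_{t_{i-1}})=\frac1{nh}\int_0^{nh}f(X_t)\,dt+O_P(\sqrt h)\toP\int f\,d\mu_0 .
\]
This proves convergence at each $\theta$. By \eqref{eq:J}, the limit is Lipschitz in $\theta$, and so is the average, with constant at most $Cn^{-1}\sum_i(1+|X_{t_{i-1}}|)^C=O_P(1)$. Convergence on finite $\varepsilon$-nets of $\Theta$ therefore implies uniform convergence.
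\end{proof}

The last lemma uses three textbook results. In the first two, $(\zeta_{n,i})_{i\le n}$ is a vector-valued martingale difference array with respect to $(\mathcal F_{t_i})$.

\begin{itemize}
\item \emph{Martingale central limit theorem.} If $\sum_i\E[\zeta_{n,i}\zeta_{n,i}^\top\mid\mathcal F_{t_{i-1}}]\toP\Omega$ for a nonrandom matrix $\Omega$, and $\sum_i\E|\zeta_{n,i}|^4\to0$, then $\sum_i\zeta_{n,i}\Rightarrow\mathcal N(0,\Omega)$. See \citet[Corollary~3.1 and the remarks after it]{HH}, with the Cram\'er--Wold device.
\item \emph{Burkholder's inequality.} For $q\ge2$, $\|\sum_i\zeta_{n,i}\|_q^2\le C_q\sum_i\|\zeta_{n,i}\|_q^2$. See \citet[Theorem~2.10]{HH}, followed by Minkowski's inequality.
\item \emph{Morrey's inequality.} If $K\subset\R^p$ is compact and convex with nonempty interior, there is $C_K$ such that all $f\in C^1(K)$ and $b,b'\in K$ satisfy
\[
|f(b)-f(b')|\le C_K\,|b-b'|^{1/2}\Big(\int_K\big(|f|^{2p}+|\partial f|^{2p}\big)\Big)^{1/(2p)} .
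\]
See \citet[Theorem~4.12, Part~II]{AF}.
\end{itemize}

\begin{lem}[The martingale term]\label{lem:mart}
Assume (A1)--(A5), and let $N_n(\beta)=n^{-1/2}\sum_iJ_i(\beta)^\top\nabla\rho(\xi_i,\sigma_0)$. Then
\[
N_n(\beta_0)\Rightarrow\mathcal N\big(0,\diag(c_\alpha\mathcal B,\Xi)\big),
\qquad
\sup_{\beta\in\Theta_\beta\setminus\{\beta_0\}}\frac{|N_n(\beta)-N_n(\beta_0)|}{|\beta-\beta_0|^{1/2}}=O_P(1).
\]
\end{lem}

\begin{proof}
The vector $\nabla\rho(\xi_i,\sigma_0)$ is bounded, independent of $\mathcal F_{t_{i-1}}$, and centered by Lemma~\ref{lem:gauss}(a). So $N_n(\beta)$ and $\partial_\beta N_n(\beta)$ are sums of $n$ martingale differences. By \eqref{eq:J} and (A3), each difference has $L^q$ norm at most $C_qn^{-1/2}$, for every $q\ge2$ and uniformly in $\beta$.

At $\beta_0$, the fourth moments therefore sum to $O(1/n)$. By Lemma~\ref{lem:gauss}(a), and Lemma~\ref{lem:lln} with constant $G$, the conditional covariance matrices sum to
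\[
\frac1n\sum_iJ_i(\beta_0)^\top\diag(c_\alpha\Sigma_0^{-1},\Xi)\,J_i(\beta_0)\toP\diag(c_\alpha\mathcal B,\Xi).
\]
The martingale central limit theorem gives the first claim. Burkholder's inequality with $q=2p$ and Fubini's theorem give
\[
\E\int_{\Theta_\beta}\big(|N_n(\beta)|^{2p}+|\partial_\beta N_n(\beta)|^{2p}\big)\,d\beta\le C,
\]
and the second claim follows from Morrey's inequality.
\end{proof}

\section*{Supplementary}
\setcounter{section}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\theHsection}{S.\arabic{section}}

\section{Calculation of the Gaussian Moments}\label{sec:supp}

We prove Lemma~\ref{lem:gauss}(a). The calculation is that of \citet{Basu}, applied to the normal family.

Let $\eta=(m,\sigma)$, $f_\eta(y)=\phi_\Sigma(y+m)$ and $s_\eta=\nabla_\eta\log f_\eta$. Since $\int f_\eta^{1+\alpha}=\int\phi_\Sigma^{1+\alpha}$, differentiation in $\eta$ gives
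\[
\nabla\rho(y+m,\sigma)=(1+\alpha)\kappa\Big\{\int f_\eta^{1+\alpha}s_\eta-f_\eta(y)^\alpha s_\eta(y)\Big\},
\qquad
\nabla M(\eta)=(1+\alpha)\kappa\int(f_\eta-\phi_0)f_\eta^\alpha s_\eta .
\]
The Gaussian tails justify differentiating under the integral sign. At $\eta_0=(0,\sigma_0)$ the factor $f_\eta-\phi_0$ vanishes. Hence $\nabla M(\eta_0)=0$, and only the derivative of this factor contributes to the Hessian.

Write $s=s_{\eta_0}$. Let $\E_\gamma$ denote expectation under $\mathcal N(0,\Sigma_0/(1+\gamma))$, whose density is proportional to $\phi_0^{1+\gamma}$. Using \eqref{eq:power}, we obtain
\begin{equation}\label{eq:sandwich}
\begin{aligned}
\nabla^2M(\eta_0)&=(1+\alpha)\,\E_\alpha[ss^\top],\\
\Cov\nabla\rho(\xi,\sigma_0)&=\frac{(1+\alpha)^{d+2}}{(1+2\alpha)^{d/2}}\,\E_{2\alpha}[ss^\top]-(1+\alpha)^2\,\E_\alpha[s]\,\E_\alpha[s]^\top .
\end{aligned}
\end{equation}
The location block of $s$ and its $d^*$ remaining components are
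\[
s_{\rm loc}(y)=-\Sigma_0^{-1}y,\qquad\qquad s_j(y)=\tfrac12\big(y^\top A_j\Sigma_0^{-1}y-\tr A_j\big).
\]
These $d+d^*$ polynomials are linearly independent, because the symmetric matrices $A_j\Sigma_0^{-1}$ are. Thus $\nabla^2M(\eta_0)$ is positive definite. Since $s_{\rm loc}$ is odd and each $s_j$ is even, $\E_\gamma[s_{\rm loc}]=0$ and both matrices in \eqref{eq:sandwich} are block diagonal.

For $Y\sim\mathcal N(0,V)$ and symmetric matrices $P,Q$, one has $\E[Y^\top PY]=\tr(PV)$ and $\Cov(Y^\top PY,Y^\top QY)=2\tr(PVQV)$. Therefore
\[
\E_\gamma[s_{\rm loc}s_{\rm loc}^\top]=\frac{\Sigma_0^{-1}}{1+\gamma},\qquad
\E_\gamma[s_j]=-\frac{\gamma\tr A_j}{2(1+\gamma)},\qquad
\E_\gamma[s_js_k]=\frac{\gamma^2\tr A_j\tr A_k+2\tr(A_jA_k)}{4(1+\gamma)^2}.
\]
Substituting the cases $\gamma=\alpha$ and $\gamma=2\alpha$ into \eqref{eq:sandwich} gives $\nabla^2M(\eta_0)=\diag(\Sigma_0^{-1},\mathscr L)$ and $\Cov\nabla\rho(\xi,\sigma_0)=\diag(c_\alpha\Sigma_0^{-1},\Xi)$. \qed

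\end{document}
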